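# Why Is a Wrong Update Good Enough? Vanishing Predictive KL from One Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter can be shown to agree with exact Bayes without any estimate on the Bayesian trajectory. Wen, Liu, Zhou, Zeng, and Su proved that, in a symmetric Gaussian HMM with $K$ states, the expected KL from the exact posterior to a radial tanh filter vanishes at a logarithmic horizon as the switch probability $q$ tends to zero. We prove their theorem in about one page. The expected KL is at most twice the expected sum of square roots of the radial filter's odds against the true state. Each observation contracts this sum in mean by a fixed factor, and two uses of convexity show that mixing adds only $o(1)$. One argument covers every $K\ge2$ and needs no concentration inequality. It also gives an explicit bound at every time, so convergence holds along every horizon that tends to infinity.

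## 1 Introduction

Recurrent predictors often use updates that differ from Bayes' rule, and the size of the difference need not reflect its cost. Wen et al. [1] make this precise for a radial filter, which replaces exact transition mixing by a tanh shrinkage of the logit vector. Their result has two parts. At an explicit input, the two update maps move arbitrarily far apart while their decoded distributions merge. Along stationary trajectories, the expected KL between the two filters tends to zero at a horizon of order $\log(1/q)$.

The second statement is their main theorem, and its proof takes fourteen lemmas. It builds an event on which both filters are confident in the true state. The radial filter requires Abel summation, a Gaussian maximal inequality, and upper and lower barriers. The exact filter requires an expansion over latent paths. A curvature estimate joins the two, and $K=2$ needs its own hitting argument.

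We replace this construction by a recursion for one expectation. Since exact Bayes is the conditional law of the hidden state, it suffices to bound the log loss of the radial filter. That loss is at most $2w_t$ for a potential $w_t$ satisfying
$$
w_{t+1}\le\rho\,w_t+o(1),\qquad\rho<1,
$$
uniformly in $t$ as $q\to0^+$. Summing a geometric series finishes the proof.

The model and both convergence statements are due to [1]. Our contribution is the shorter proof and the resulting bound at all times. We also give a direct proof of the statement at the explicit input. No result of [1] is assumed.

## 2 Related Work

**The radial filter.** The closest work is [1], which contains the only earlier proof we know. We keep two of its elementary observations: radial mixing multiplies the state by a scalar in $(0,1)$, and its output has logit gaps at most $L_K(q)$. Lemma 6 plays the role of its upper radial barrier. Because we need that control only in mean, Jensen's inequality suffices.

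**Square roots of likelihood ratios.** The mean of the square root of a likelihood ratio is the Bhattacharyya affinity [2]. Walker [3, proof of Theorem 4] obtains posterior consistency by contracting a sum of such square roots, and our potential is this classical device. We also use the standard relation between KL and log loss [4] and the pattern of a geometric drift inequality [5]. The step specific to this paper is that the contraction survives both latent switches and a shrinkage that depends on the filter's state.

**Rare switching and discounted beliefs.** Khasminskii and Zeitouni [6] and Golubev [7] find the asymptotic error of the optimal filter for a slowly switching chain. Adaptive social learning [8] discounts log beliefs by a constant factor and becomes accurate as that factor approaches one. The radial factor is random and correlated with the beliefs it multiplies. We remove this dependence by an inequality that holds on every path.

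**Approximate filters over long horizons.** Chigansky and van Handel [9] and Cohen and Fausti [10] control approximate filters in continuous time by propagating local errors through a stable exact filter. Our argument never compares the two updates along a trajectory.

## 3 Problem Setup: Gaussian HMM and Radial Filter

We use the model and notation of [1].

**Definition 1 (Model and filters).** The parameters are an integer $K\ge2$, pairwise distinct reals $\mu_0,\dots,\mu_{K-1}$, a scale $\sigma>0$, and $0<q<(K-1)/K$. The Markov chain $(S_t)_{t\ge0}$ starts uniformly on $\{0,\dots,K-1\}$. Its transition matrix $P_q$ has diagonal entries $1-q$ and all other entries $q/(K-1)$, so the chain is stationary. Given the chain, the observations $X_{t+1}\sim\mathcal N(\mu_{S_t},\sigma^2)$ are independent. Put
$$
\mathcal Cz=z-\frac{\mathbf 1^\top z}{K}\mathbf 1,\qquad r(z)=\sqrt2\,\|\mathcal Cz\|_2,\qquad g(x)_s=\frac{\mu_sx}{\sigma^2}-\frac{\mu_s^2}{2\sigma^2},
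$$
$$
\alpha=1-\frac{Kq}{K-1},\qquad L=L_K(q)=\log\frac{(K-1)(1-q)}{q}.
$$
The exact and radial mixing maps are
$$
\Phi_q(z)=\mathcal C\log\bigl(P_q^\top\operatorname{softmax}z\bigr),\qquad R_q(z)=\frac{L\tanh(\alpha r(z)/L)}{r(z)}\,\mathcal Cz,
$$
with $R_q(0)=0$. The two filters start at $z_0^E=z_0^R=0$ and evolve by
$$
z^E_{t+1}=\mathcal C\bigl(\Phi_q(z^E_t)+g(X_{t+1})\bigr),\qquad z^R_{t+1}=\mathcal C\bigl(R_q(z^R_t)+g(X_{t+1})\bigr).
$$
They report $p^E_t=\operatorname{softmax}z^E_t$ and $p^R_t=\operatorname{softmax}z^R_t$.

The first recursion reads $p^E_{t+1}(s)\propto(P_q^\top p^E_t)(s)\,e^{g(X_{t+1})_s}$, which is Bayes' rule. Hence $p^E_t(s)=\Pr(S_{t-1}=s\mid X_{1:t})$ for $t\ge1$.

Our bound involves three constants that do not depend on $q$:
$$
d_{\min}=\min_{i\ne j}\frac{(\mu_i-\mu_j)^2}{2\sigma^2},\qquad\rho=e^{-d_{\min}/4}<1,\qquad G=\mathbb E\,r(g(X_1)).
$$
Here $G$ is finite because $g$ is affine. Define $\delta_q\ge0$ by
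$$
\delta_q-\tanh\delta_q=G/L.\tag{1}
$$
The map $y\mapsto y-\tanh y$ is an increasing bijection of $[0,\infty)$. Thus $\delta_q$ is well defined, and $\delta_q\to0$ as $q\to0^+$ because $L\to\infty$.

## 4 Main Result and Proof Mechanism

**Definition 2 (Separation of the maps).** For centered $z$, let $\Delta(z)=\Phi_q(z)-R_q(z)$ and $\mathcal D_q(z)=\max_{i,j}|\Delta(z)_i-\Delta(z)_j|$.

**Theorem 3 (Separation at an explicit input [1]).** Fix $K\ge2$, and let $z_q=L(1/4,-1/4,0,\dots,0)$ and $c_\star=\frac12-\tanh\frac12>0$. As $q\to0^+$,
$$
\frac{\Delta(z_q)_0-\Delta(z_q)_1}{L}\to c_\star,\qquad D_{\rm KL}\bigl(\operatorname{softmax}\Phi_q(z_q)\,\big\|\,\operatorname{softmax}R_q(z_q)\bigr)\to0.
$$
In particular, $\sup_{\mathcal Cz=z}\mathcal D_q(z)\ge\mathcal D_q(z_q)\ge c_\star L/2$ for small $q$, and this lower bound diverges.

**Theorem 4 (Predictive convergence at every diverging horizon).**

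**Setting.** Take any model from Definition 1, with expectations under its stationary path law.

**Conclusion.** For every $t\ge1$,
$$
\mathbb E\,D_{\rm KL}\bigl(p^E_t\,\|\,p^R_t\bigr)\le2(K-1)\left(\rho^t+\frac{\delta_q+2q+\sqrt{Kq}}{1-\rho}\right).\tag{2}
$$
Consequently, with $K$, the means, and $\sigma$ fixed,
$$
\mathbb E\,D_{\rm KL}\bigl(p^E_{H(q)}\,\|\,p^R_{H(q)}\bigr)\longrightarrow0\qquad(q\to0^+)
$$
for every deterministic horizon $H(q)\to\infty$.

**Relation to the original statement.** The main theorem of [1] is the case $H(q)=\lceil(-\log q)/c\rceil+1$ with $0<c<d_{\min}$. Theorem 4 shows that the restriction $c<d_{\min}$ is unnecessary. It also covers horizons on which switches are typical, such as $\lceil8/q\rceil$, where [1] studies the radial filter by simulation.

**Mechanism.** Consider the sum, over wrong states, of the square root of their odds against the true state. Three things change it. An observation multiplies its mean by at most $\rho$. Shrinking the logits by a factor $\beta$ adds at most $1-\beta$ per term, and $\beta$ is close to one on average. A switch can raise a term to $e^{L/2}$, but has probability of order $e^{-L}$. The square root therefore serves two purposes: it makes observations contract the potential, and it makes switches negligible.

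**Scope.** Appendix A proves both theorems in full, and Table 1 compares the two proofs of the main one. Appendix B sharpens the rate and is not needed for either theorem.

**Table 1: What replaces each part of the original proof.**

| Task | Proof in [1] | This proof |
|---|---|---|
| Exact filter | Gaussian tails and a mixture over latent paths | No estimate needed |
| From logits to KL | Hessian bound and an envelope on the bad event | KL is at most cross entropy (Lemma 5) |
| Size of the radial state | Projection, upper barrier, lower barrier | Jensen's inequality (Lemma 6) |
| Adaptive noise | Abel summation and a maximal inequality | Convexity and one Gaussian moment (Lemma 7) |
| $K=2$ | Separate hitting and persistence argument | No separate case |

## 5 Limitations

The bound (2) deteriorates as $K$ grows or two means approach each other, and it is not meant to be numerically tight. Its term $\delta_q$ has order $L^{-1/3}$. The main theorem of [1] states no rate, but its estimates as written give $O(L^{-2})$ for $K\ge3$ and $O(L^{-1})$ for $K=2$. Appendix B improves on both at the price of one tail bound. We make no claim about learned models or about the affine lower bound left open in [1].

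## 6 Conclusion

The radial filter agrees with exact Bayes because it identifies the hidden state in log loss, and no predictor can have excess log loss larger than its own log loss. One contracting potential proves this for every fixed $K\ge2$ and every diverging horizon.

### Reproducibility statement

All results are analytic. The appendices contain every step and use the cited papers for attribution only.

## Appendix A: Proofs of the Main Results

### A.1 Preliminaries

Write $u_t=r(z^R_t)/L$ and $\beta_t=\tanh(\alpha u_t)/u_t\in(0,1)$, with $\beta_t=\alpha$ when $u_t=0$. The radial recursion becomes
$$
z^R_{t+1}=\beta_tz^R_t+\mathcal Cg(X_{t+1}),\qquad r(\beta_tz^R_t)=L\tanh(\alpha u_t)\le L.\tag{3}
$$
The function $r$ is a seminorm, and $|v_i-v_j|\le r(v)$ for all $v\in\mathbb R^K$ by Cauchy–Schwarz. Define
$$
W(v,s)=\sum_{j\ne s}e^{(v_j-v_s)/2},\qquad w_t=\mathbb E\,W(z^R_t,S_{t-1})\quad(t\ge1).
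$$

### A.2 Removing the exact filter

**Lemma 5 (Log loss bound).** For $t\ge1$, $\ \mathbb E\,D_{\rm KL}(p^E_t\|p^R_t)\le2w_t$.

*Proof.* Entropy is nonnegative, $p^R_t$ is a function of $X_{1:t}$, and $p^E_t$ is the law of $S_{t-1}$ given $X_{1:t}$. Therefore
$$
\mathbb E\,D_{\rm KL}(p^E_t\|p^R_t)\le\mathbb E\sum_sp^E_t(s)\log\frac1{p^R_t(s)}=\mathbb E\log\frac1{p^R_t(S_{t-1})}.
$$
With $v=z^R_t$, every $s$ satisfies
$$
\frac1{p^R_t(s)}=1+\sum_{j\ne s}e^{v_j-v_s}\le\bigl(1+W(v,s)\bigr)^2\le e^{2W(v,s)}.\qquad\square
$$

### A.3 The average shrinkage is small

**Lemma 6 (Mean shrinkage).** For $t\ge0$, $\ \mathbb E(1-\beta_t)\le\delta_q+2q$.

*Proof.* By (3) and the triangle inequality, $u_{t+1}\le\tanh u_t+r(g(X_{t+1}))/L$. Since $\tanh$ is concave on $[0,\infty)$ and $X_{t+1}$ has the law of $X_1$,
$$
\mathbb Eu_{t+1}\le\tanh(\mathbb Eu_t)+G/L.
$$
As $u_0=0$ and $\tanh$ is increasing, (1) gives $\mathbb Eu_t\le\delta_q$ by induction.

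For $y\ge0$ we have $(y-\tanh y)'=\tanh^2y\le y$, so $\tanh y\ge y-y^2$. Hence $\beta_t\ge\alpha-u_t\ge1-2q-u_t$. Take expectations. $\square$

### A.4 One step contracts the potential

**Lemma 7 (Contraction).** We have $w_1\le(K-1)\rho$ and, for $t\ge1$,
$$
w_{t+1}\le\rho\,w_t+(K-1)\bigl(\mathbb E(1-\beta_t)+\sqrt{Kq}\bigr).
$$

*Proof. Observation.* Condition on $(S_{0:t},X_{1:t})$, which fixes $\beta_tz^R_t$ and $s=S_t$. For $j\ne s$, the increment $Y=g(X_{t+1})_j-g(X_{t+1})_s$ has law $\mathcal N(-d,2d)$, where $d=(\mu_j-\mu_s)^2/(2\sigma^2)$. The conditional mean of $e^{Y/2}$ is thus $e^{-d/4}\le\rho$, and (3) gives
$$
w_{t+1}\le\rho\,\mathbb E\,W(\beta_tz^R_t,S_t)\qquad(t\ge0).
$$
At $t=0$ the right side is $(K-1)\rho$.

*Switch.* Let $t\ge1$. By (3), $W(\beta_tz^R_t,s)\le(K-1)e^{L/2}$ for every $s$. The event $S_t\ne S_{t-1}$ has probability $q$, and $qe^{L/2}=\sqrt{(K-1)q(1-q)}\le\sqrt{Kq}$. Hence
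$$
w_{t+1}\le\rho\,\mathbb E\,W(\beta_tz^R_t,S_{t-1})+(K-1)\sqrt{Kq}.\tag{4}
$$

*Shrinkage.* For real $y$ and $\beta\in[0,1]$, convexity gives $e^{\beta y}\le\beta e^y+1-\beta\le e^y+1-\beta$. On every path, therefore,
$$
W(\beta_tz^R_t,S_{t-1})\le W(z^R_t,S_{t-1})+(K-1)(1-\beta_t).
$$
Substitute this into (4). $\square$

### A.5 Completion of the main theorem

*Proof of Theorem 4.* Put $\varepsilon_q=\delta_q+2q+\sqrt{Kq}$. Lemmas 6 and 7 give $w_1\le(K-1)\rho$ and $w_{t+1}\le\rho w_t+(K-1)\varepsilon_q$, so
$$
w_t\le(K-1)\Bigl(\rho^t+\frac{\varepsilon_q}{1-\rho}\Bigr).
$$
Lemma 5 now yields (2). Finally, $\varepsilon_q\to0$ as $q\to0^+$, and $\rho^{H(q)}\to0$ whenever $H(q)\to\infty$. $\square$

### A.6 Proof of the separation at an explicit input

*Proof of Theorem 3.* If all gaps of a logit vector are at most $D$, every entry of its softmax is at least $e^{-D}/K$. Thus $p=\operatorname{softmax}z_q$ has $p_i\ge e^{-L/2}/K$. Since $q/(K-1)=(1-q)e^{-L}$,
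$$
\frac{(P_q^\top p)_i}{p_i}=\alpha+\frac{(1-q)e^{-L}}{p_i}\longrightarrow1.
$$
Together with $\mathcal C\log p=z_q$ and $r(z_q)=L/2$, this gives
$$
\Phi_q(z_q)=z_q+o(1),\qquad R_q(z_q)=2\tanh(\alpha/2)\,z_q.\tag{5}
$$
Hence $\Delta(z_q)_0-\Delta(z_q)_1=L\bigl(\frac12-\tanh\frac\alpha2\bigr)+o(1)$. As $\alpha\to1$, the first limit and the lower bound on $\mathcal D_q$ follow.

Let $\pi$ and $\pi'$ be the softmax of $\Phi_q(z_q)$ and of $R_q(z_q)$. Coordinate $0$ of $z_q$ leads every other by at least $L/4$, so (5) gives $1-\pi_0=O(e^{-L/4})$ and $\pi'_0\to1$. The gaps of $R_q(z_q)$ are at most $L$, so $\pi'_i\ge e^{-L}/K$. Bounding KL by cross entropy,
$$
D_{\rm KL}(\pi\|\pi')\le-\log\pi'_0+(1-\pi_0)(L+\log K)\longrightarrow0.\qquad\square
$$

## Appendix B: A Sharper Rate from the Same Potential

This optional appendix replaces Lemma 6 by an exponential moment bound in the style of Hajek [11]. The radius scale $L^{2/3}$ that appears here was identified in [1].

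**Proposition 8 (Stretched exponential rate).** There are $C,\kappa,q_0>0$, depending only on $K$, the means, and $\sigma$, such that for all $q<q_0$ and $t\ge1$,
$$
\mathbb E\,D_{\rm KL}(p^E_t\|p^R_t)\le2(K-1)\rho^{t/2}+Ce^{-\kappa L^{2/3}}.
$$
At the horizon of [1], which is $\Theta(L)$, the expected KL is therefore $O(e^{-\kappa L^{2/3}})$.

*Proof.* Let $r_t=r(z^R_t)$ and $M=\max_s\mathbb E[e^{r(g(X_1))}\mid S_0=s]\in[1,\infty)$. Define $a>0$ by $a-L\tanh(a/L)=\log(2M)$. Since $y-\tanh y\sim y^3/3$ at zero, $a=\Theta(L^{2/3})$. The function $y-L\tanh(y/L)$ is nonnegative and increasing on $[0,\infty)$, so
$$
L\tanh(y/L)\le\max\{a,\;y-\log(2M)\}\qquad(y\ge0).
$$
Using (3) and conditioning on $(S_{0:t},X_{1:t})$, we get $\mathbb Ee^{r_{t+1}}\le Me^a+\frac12\mathbb Ee^{r_t}$. By induction $\mathbb Ee^{r_t}\le2Me^a$, and Markov's inequality gives $\Pr(r_t>2a)\le2Me^{-a}$.

On $\{r_t\le2a\}$, the inequality $\tanh y\ge y-y^3/3$ gives
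$$
1-\beta_t\le\eta:=2q+(2a/L)^2=\Theta(L^{-2/3}).
$$
Take $q$ small enough that $\eta\le1/2$, and put $\lambda=d_{\min}/8$, so that $\rho e^\lambda=\sqrt\rho$. On this event, every real $y$ satisfies
$$
e^{\beta_ty}\le e^\lambda e^y+e^{-\lambda/(2\eta)}.
$$
Indeed, $\beta_ty\le y+\lambda$ if $y\ge-\lambda/\eta$, and $\beta_ty\le y/2<-\lambda/(2\eta)$ otherwise. On $\{r_t>2a\}$ we use $e^{\beta_ty}\le e^y+1$. Applying these bounds to each term of $W$ in (4) yields
$$
w_{t+1}\le\sqrt\rho\,w_t+(K-1)\Bigl(e^{-\lambda/(2\eta)}+2Me^{-a}+\sqrt{Kq}\Bigr).
$$
Since $q\le Ke^{-L}$, the bracket is $O(e^{-\kappa L^{2/3}})$ for some $\kappa>0$. Iterate from $w_1\le(K-1)\sqrt\rho$ and apply Lemma 5. $\square$
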